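\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\chi^2_{\mathrm S}}
\newcommand{\cM}{\chi^2_{\mathrm M}}
\newcommand{\cL}{\chi^2_{\mathrm L}}
\newcommand{\dd}{\,\mathrm d}

\title{Quantum Relative Entropy under Ordered Chi-Squared Constraints:\\
A Sharp Bound with a Measured Reverse Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sason recently found the largest value $F(A,B)$ of the relative entropy between two probability mass functions whose forward and reverse chi-squared divergences are $A$ and $B$. We prove that the same sharp bound holds for quantum states on a separable Hilbert space, with the reverse constraint imposed only on the outcomes of single-copy measurements. The forward constraint is on the sandwiched chi-squared divergence. Sason's inequality is the commuting case. In finite dimension, equality holds exactly for commuting states with a two-valued likelihood ratio. Among the quantum chi-squared divergences defined by means, neither of our two choices can be decreased while the other is kept. If both constraints are imposed only on measurement outcomes, at level $\varepsilon$, the supremum of the relative entropy over all finite dimensions is asymptotic to $\frac{\varepsilon}{4}\log\frac1\varepsilon$ as $\varepsilon\to0^+$, whereas $F(\varepsilon,\varepsilon)\sim\frac{\varepsilon}{2}$. We also show that the infimum under exact constraints is zero already on a qubit. As an application, we determine the largest saving in ideal codelength that mixing can give for a finite-dimensional quantum source under our two constraints, for every mixing weight.
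\end{abstract}

\section{Introduction}

How much can it cost to mistake one quantum state for another, if one of the two second-moment constraints on the pair is known only for the outcomes of measurements?

When a source in the state $\rho$ is compressed with a variable-length quantum code designed for $\sigma$, the excess ideal codelength is the relative entropy~\cite{SW}
\[
D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma).
\]
All logarithms in this paper are natural. Commuting states amount to probability mass functions $P$ and $Q$. For these, Sason~\cite[Proposition~2 and Lemma~2]{Sason} proved that if $A=\chi^2(P\|Q)$ and $B=\chi^2(Q\|P)$ are positive and finite, then
\begin{equation}\label{eq:F}
D(P\|Q)\le F(A,B):=\int_0^1 s\,\tau(s)\dd s,\qquad
\tau(s):=\left(\frac{1-s}{B}+\frac sA+s(1-s)\right)^{-1}.
\end{equation}
The function $F$ is smooth, and both of its partial derivatives are positive. With $R:=\sqrt{(A+B+AB)^2-4AB}$, it has the closed form
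\[
F(A,B)=\frac12\log\frac AB+\frac{AB+B-A}{R}\log\frac{A+B+AB+R}{2\sqrt{AB}}.
\]
He also showed that the Bernoulli distributions with parameters
\begin{equation}\label{eq:bern}
p_*=\frac12\left(1+\frac{AB-A+B}{R}\right),\qquad
q_*=\frac12\left(1-\frac{AB+A-B}{R}\right)
\end{equation}
have chi-squared divergences $A$ and $B$ and attain the bound~\cite[Propositions~3 and~4]{Sason}.

To remove the assumption of commutativity, one must choose among the many quantum versions of the chi-squared divergence. A smaller version gives a stronger inequality. The \emph{measured} version is
\[
\cM(\sigma\|\rho):=\sup_M\chi^2(Q_M\|P_M),\qquad
P_M(x)=\Tr\rho M_x,\quad Q_M(x)=\Tr\sigma M_x,
\]
where $M$ runs over finite families of positive operators that sum to the identity $I$. It is the smallest extension of $\chi^2$ that does not increase under measurements. The \emph{sandwiched} version is
\begin{equation}\label{eq:sand}
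\cS(\rho\|\sigma):=\Tr\bigl(\sigma^{-1/4}\rho\,\sigma^{-1/4}\bigr)^2-1
=\sum_{j,k}\frac{|\rho_{jk}|^2}{\sqrt{q_jq_k}}-1.
\end{equation}
Here the $q_j$ are the positive eigenvalues of $\sigma$, and matrix entries refer to the corresponding orthonormal eigenvectors. The series serves as the definition in infinite dimension, and the value is $+\infty$ if the support of $\rho$ is not contained in that of $\sigma$.

In finite dimension, both versions belong to one family. By a \emph{mean} we understand a symmetric function $m\colon(0,\infty)^2\to(0,\infty)$ that is homogeneous of degree one and satisfies $m(1,1)=1$. For $\sigma>0$, put
\begin{equation}\label{eq:family}
\chi^2_m(\rho\|\sigma):=\sum_{j,k}\frac{|(\rho-\sigma)_{jk}|^2}{m(q_j,q_k)}.
\end{equation}
This includes the divergences of Temme et al.~\cite{Temme}, which come from Petz's monotone metrics~\cite{Petz}. The geometric, logarithmic and arithmetic means satisfy
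\[
m_{\mathrm G}(x,y)=\sqrt{xy}\ \le\
m_{\mathrm L}(x,y)=\frac{x-y}{\log x-\log y}\ \le\
m_{\mathrm A}(x,y)=\frac{x+y}{2}.
\]
They give, in this order, divergences $\cS\ge\cL\ge\cM$. The last identification is due to Braunstein and Caves~\cite{BC}; see~\eqref{eq:AB} below.

\paragraph{Related bounds.}
Inequality~\eqref{eq:F} sharpens a bound of Sason and Verd\'u~\cite[Theorem~20]{SV}, and it solves an instance of the extremal problem for $f$-divergences studied by Guntuboyina, Saha and Schiebinger~\cite{GSS}. For quantum states, the standard estimate
\begin{equation}\label{eq:standard}
D(\rho\|\sigma)\le\log\bigl(1+\cS(\rho\|\sigma)\bigr)
\end{equation}
expresses the monotonicity of the sandwiched R\'enyi divergence in its order~\cite{MDSFT}. Recent comparisons of quantum divergences include the Pinsker-type inequalities of~\cite{WKS} and Gour's dimension-independent bounds on the gap between two divergences~\cite{Gour}. A general account is given in~\cite{RRBLT}.

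Two quantum forms of~\eqref{eq:F} follow from known tools. The distributions of Nussbaum and Szko\l a~\cite{NS} transfer it at once, with the harmonic mean in both constraints. The integral representation of $D$ along a line segment, used for example by Gao and Rouz\'e~\cite{GR}, gives it with the logarithmic mean in both constraints. We include the latter argument in Section~\ref{sec:optimal} and show that no larger mean can serve in both places. These routes therefore do not reach $\cM$. Nor does it help to apply~\eqref{eq:F} to measurement outcomes, because the measured relative entropy of noncommuting positive definite states is strictly smaller than $D$~\cite{BFT}.

Our proof borrows from two older sources. Pusz and Woronowicz~\cite{PW} developed a functional calculus for pairs of quadratic forms, which Uhlmann~\cite{Uhlmann} applied to relative entropy. Kosaki~\cite{Kosaki} wrote relative entropy as an integral of quadratic minimization problems. Those formulas use the forms given by left multiplication by one state and right multiplication by the other, and these maps commute. The maps behind $\cM$ and $\cS$ need not commute. The new step is a choice of Hermitian trial operators for which Kosaki's integral, taken with these forms, still equals $D(\rho\|\sigma)$. The trial operators are associated with the products $\sigma^{-z/2}\rho^z\sigma^{-z/2}$. Such products of powers also underlie the multivariate trace inequalities of Sutter, Berta and Tomamichel~\cite{SBT}.

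\paragraph{Main results.}
Proposition~\ref{prop:main} states that distinct states on a separable Hilbert space satisfy
\begin{equation}\label{eq:main}
D(\rho\|\sigma)\le F\bigl(\cS(\rho\|\sigma),\,\cM(\sigma\|\rho)\bigr)
\end{equation}
whenever both arguments are finite. Thus the Bernoulli pair~\eqref{eq:bern} remains optimal among all pairs of quantum states, even with the weakest reverse constraint that is compatible with data processing. Since $F(A,B)<\log(1+A)$, the inequality also refines~\eqref{eq:standard}. In finite dimension we find all cases of equality. Example~\ref{ex:qubit} shows that~\eqref{eq:main} can be smaller than both of the quantum bounds just described by an unbounded factor.

Proposition~\ref{prop:optimal} shows that the two divergences in~\eqref{eq:main} are exact thresholds in the family~\eqref{eq:family}. The first may be replaced by $\chi^2_m$ if and only if $m\le m_{\mathrm G}$, and the second if and only if $m\le m_{\mathrm A}$. When both constraints are measured and have a common small level, a logarithmic factor is lost, and Proposition~\ref{prop:measured} gives its leading constant.

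Section~\ref{sec:inf} records formulas for qubits and uses them to find the infimum of the relative entropy. Section~\ref{sec:upper} contains the upper bound, its optimality and the scaling under two measured constraints. Section~\ref{sec:mixing} treats the application to source coding.

\section{The infimum of relative entropy on a qubit with prescribed chi-squared divergences}
\label{sec:inf}

For $p,q\in(0,1)$ and $u\in[0,1]$, let $\sigma=\diag(q,1-q)$, and let $\rho$ be $\diag(p,1-p)$ rotated through an angle $\theta$ with $\sin^2\theta=u$. Then $\rho_{11}=p-u(2p-1)$ and $|\rho_{12}|^2=u(1-u)(2p-1)^2$. Writing $d(p\|q)$ for the binary relative entropy, we get
\begin{align}
D(\rho\|\sigma)&=d(p\|q)+u(2p-1)\log\frac{q}{1-q},\label{eq:qD}\\
\chi^2_m(\rho\|\sigma)&=\frac{\bigl(p-q-u(2p-1)\bigr)^2}{q(1-q)}
+\frac{2u(1-u)(2p-1)^2}{m(q,1-q)}.\label{eq:qchi}
\end{align}
Exchanging $p$ and $q$ in~\eqref{eq:qchi} gives $\chi^2_m(\sigma\|\rho)$.

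Classically, three symbols are needed to make the relative entropy small while $A$ and $B$ stay fixed~\cite[Proposition~1 and Remark~1]{Sason}. For quantum states, two dimensions are enough.

\begin{proposition}\label{prop:inf}
Let $A,B>0$. Over pairs of qubit states with $\cS(\rho\|\sigma)=A$ and $\cM(\sigma\|\rho)=B$, the infimum of $D(\rho\|\sigma)$ is zero, and no pair attains it.
\end{proposition}

\begin{proof}
Take $q=(u/\xi)^2$ and $p=(u/\zeta)^2$ with $\xi,\zeta>0$ and $u>0$ small. After powers of $u$ are cancelled in~\eqref{eq:qchi}, the pair $(\cS(\rho\|\sigma),\cM(\sigma\|\rho))$ extends to a smooth function of $(u,\xi,\zeta)$ near $u=0$. Its value at $u=0$ is $(\xi^2+2\xi,\zeta^2)$, which defines a diffeomorphism of $(0,\infty)^2$. By the implicit function theorem, both constraints hold for all small $u>0$ with parameters $\xi(u),\zeta(u)$ that have positive finite limits. Then~\eqref{eq:qD} gives $D(\rho\|\sigma)=O(u\log\frac1u)\to0$. The value zero would require $\rho=\sigma$, contrary to $A>0$.
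\end{proof}

\section{An attainable upper bound on the quantum relative entropy}
\label{sec:upper}

\subsection{The upper bound and its extremizers}

\begin{proposition}\label{prop:main}
Let $\rho\ne\sigma$ be states on a separable Hilbert space such that $A:=\cS(\rho\|\sigma)$ and $B:=\cM(\sigma\|\rho)$ are finite. Then
\[
D(\rho\|\sigma)\le F(A,B).
\]
Moreover, the following hold.
\begin{enumerate}
\item For all $A,B>0$, the bound is attained by $\rho=\diag(p_*,1-p_*)$ and $\sigma=\diag(q_*,1-q_*)$, with the parameters in~\eqref{eq:bern}.
\item In finite dimension, equality holds if and only if $\rho$ and $\sigma$ commute and $\rho\sigma^{-1}$ has exactly two distinct eigenvalues on their common support.
\end{enumerate}
\end{proposition}

We give a consequence and an example before the proof.

\begin{corollary}
Under the hypotheses of Proposition~\ref{prop:main},
\[
D(\rho\|\sigma)<\min\left\{\frac A3+\frac B6,\ \log(1+A)-\frac{3A^2}{2\bigl((1+A)^2(1+B)-1\bigr)}\right\}.
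\]
If $\cS(\rho_n\|\sigma_n)$ is bounded and $0<B_n:=\cM(\sigma_n\|\rho_n)\to0$, then $D(\rho_n\|\sigma_n)\le(1+o(1))B_n\log(1/B_n)$, whatever the dimensions.
\end{corollary}

\begin{proof}
By~\cite[Proposition~2]{Sason}, $F(A,B)$ is smaller than both expressions, and $F(a,B)\sim B\log(1/B)$ as $B\to0^+$ for fixed $a>0$. Combine these facts with Proposition~\ref{prop:main} and the monotonicity of $F$.
\end{proof}

\begin{example}\label{ex:qubit}
In~\eqref{eq:qD} and~\eqref{eq:qchi}, take $p=u$ and $q=u^2$, and let $u\to0^+$. Then $D(\rho\|\sigma)\sim3u\log\frac1u$. The leading terms of the divergences and of the resulting bounds are
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c}
\text{forward and reverse means}&A&B&F(A,B)\\ \hline
\text{geometric, geometric}&6&2\sqrt u&\sqrt u\log\frac1u\\
\text{logarithmic, logarithmic}&4&2u\log\frac1u&2u\log^2\frac1u\\
\text{geometric, arithmetic (Proposition~\ref{prop:main})}&6&4u&4u\log\frac1u
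\end{array}
\]
Only the last bound has the correct order, and the right-hand side of~\eqref{eq:standard} tends to $\log7$. The logarithmic-mean bound can be the better one for other states. For $p=q=u$, it and $D(\rho\|\sigma)$ are both asymptotic to $u\log\frac1u$, while our bound is asymptotic to $\frac52u\log\frac1u$ by~\cite[Proposition~5]{Sason}.
\end{example}

The proof of Proposition~\ref{prop:main} uses three lemmata. Until that proof, the dimension is finite and $\rho,\sigma>0$. We work in the real space of Hermitian matrices with $\langle X,Y\rangle=\Tr XY$, and $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm. The maps
\[
\mathcal JX:=\tfrac12(\rho X+X\rho),\qquad
\mathcal KX:=\sigma^{1/2}X\sigma^{1/2}
\]
are self-adjoint and positive definite, with $\mathcal JI=\rho$ and $\mathcal KI=\sigma$. We have
\begin{equation}\label{eq:AB}
1+A=\langle\rho,\mathcal K^{-1}\rho\rangle,\qquad
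1+B=\langle\sigma,\mathcal J^{-1}\sigma\rangle.
\end{equation}
The first formula is~\eqref{eq:sand}. To check the second, note that
\[
\langle\sigma,\mathcal J^{-1}\sigma\rangle=\max_X\bigl(2\Tr\sigma X-\Tr\rho X^2\bigr),\qquad
1+\chi^2(Q_M\|P_M)=\max_c\sum_x\bigl(2c_xQ_M(x)-c_x^2P_M(x)\bigr).
\]
The matrix $X=\sum_xc_xM_x$ satisfies $\sum_xc_x^2M_x-X^2=\sum_x(c_xI-X)M_x(c_xI-X)\ge0$. Every Hermitian $X$ arises with equality from its spectral decomposition, which proves the formula.

For $t>0$, define the strictly convex quadratic function
\[
\mathcal E_t(W):=\langle I-W,\mathcal J(I-W)\rangle+t\langle W,\mathcal KW\rangle
=\Tr\rho(I-W)^2+t\Tr\bigl(\sigma^{1/2}W\bigr)^2.
\]
Let $\rho=\sum_ip_iE_i$ and $\sigma=\sum_jq_j\Pi_j$ be spectral decompositions. Our trial operators are
\begin{equation}\label{eq:W}
W_t:=\sum_{j,i,k}\frac{x_{jik}}{x_{jik}+t}\,\Pi_jE_i\Pi_k,\qquad
x_{jik}:=\frac{p_i}{\sqrt{q_jq_k}}.
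\end{equation}
They are Hermitian because $x_{jik}=x_{kij}$.

\begin{lemma}\label{lem:identity}
The operators~\eqref{eq:W} satisfy
\begin{align}
\int_0^\infty\langle W_t,\mathcal KW_t\rangle\dd t&=1,\label{eq:id1}\\
\int_0^\infty\left(\frac{t^2}{(1+t)^2}\,I-(I-W_t)^2\right)\frac{\mathrm dt}{t}&=\log\rho-\log\sigma.\label{eq:id2}
\end{align}
Consequently,
\begin{equation}\label{eq:id3}
D(\rho\|\sigma)=\int_0^\infty\left(\frac{t}{1+t}-\mathcal E_t(W_t)\right)\frac{\mathrm dt}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Put $c_{jk}=\sqrt{q_jq_k}$. Summing over $i$ in~\eqref{eq:W} gives $\Pi_jW_t\Pi_k=\Pi_j\,\rho(\rho+tc_{jk}I)^{-1}\Pi_k$, so
\[
\langle W_t,\mathcal KW_t\rangle=\sum_{j,k}c_{jk}\bigl\|\Pi_j\,\rho(\rho+tc_{jk}I)^{-1}\Pi_k\bigr\|_2^2.
\]
Integrate each term with its own substitution $v=tc_{jk}$. All terms then involve blocks of the same matrix, and the integral equals
\[
\int_0^\infty\sum_{j,k}\bigl\|\Pi_j\,\rho(\rho+vI)^{-1}\Pi_k\bigr\|_2^2\dd v
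=\int_0^\infty\Tr\rho^2(\rho+vI)^{-2}\dd v=\Tr\rho=1.
\]
This is~\eqref{eq:id1}.

For $x,y>0$, consider the absolutely convergent integral
\[
\Lambda(x,y):=\int_0^\infty\left(\frac{t^2}{(1+t)^2}-\frac{t^2}{(x+t)(y+t)}\right)\frac{\mathrm dt}{t}.
\]
The function $g(t)=t^2/((x+t)(y+t))$ has limits $0$ at zero and $1$ at infinity. Frullani's formula gives $\int_0^\infty(g(t)-g(t/c))\dd t/t=\log c$ for $c>0$. Hence
\begin{equation}\label{eq:scale}
\Lambda(cx,cy)=\Lambda(x,y)+\log c,\qquad\Lambda(1,1)=0.
\end{equation}
We have $I-W_t=\sum_{j,i,k}\frac{t}{x_{jik}+t}\Pi_jE_i\Pi_k$, and the products $\Pi_jE_i\Pi_kE_{i'}\Pi_l$ sum to $I$ over all five indices. The left-hand side of~\eqref{eq:id2} is therefore
\[
Z:=\sum_{j,i,k,i',l}\Lambda\left(\frac{p_i}{\sqrt{q_jq_k}},\frac{p_{i'}}{\sqrt{q_kq_l}}\right)\Pi_jE_i\Pi_kE_{i'}\Pi_l.
\]
Use~\eqref{eq:scale} to remove the common factor $q_k^{-1/2}$. The logarithmic term sums to $-\frac12\log\sigma$. The remaining coefficient does not depend on $k$, so the sum over $k$ leaves $E_iE_{i'}$, which vanishes unless $i=i'$. The same step can then be repeated with the common factor $p_i$:
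\begin{align*}
Z&=-\tfrac12\log\sigma+\sum_{j,i,l}\Lambda\bigl(p_iq_j^{-1/2},p_iq_l^{-1/2}\bigr)\Pi_jE_i\Pi_l\\
&=-\tfrac12\log\sigma+\log\rho+\sum_{j,l}\Lambda\bigl(q_j^{-1/2},q_l^{-1/2}\bigr)\Pi_j\Pi_l\\
&=-\tfrac12\log\sigma+\log\rho-\tfrac12\log\sigma.
\end{align*}
This proves~\eqref{eq:id2}. Finally, \eqref{eq:id1} can be written as
\[
\int_0^\infty\left(\frac{t}{(1+t)^2}-t\langle W_t,\mathcal KW_t\rangle\right)\frac{\mathrm dt}{t}=0.
\]
Adding this to the trace of~\eqref{eq:id2} against $\rho$ gives~\eqref{eq:id3}.
\end{proof}

Replacing $W_t$ by the minimizer of $\mathcal E_t$ can only increase the integral~\eqref{eq:id3}. The next lemma identifies the result as a classical relative entropy.

\begin{lemma}\label{lem:model}
There are strictly positive probability mass functions $P,Q$ on a finite alphabet such that
\[
\chi^2(P\|Q)=\cS(\rho\|\sigma),\qquad
\chi^2(Q\|P)=\cM(\sigma\|\rho),\qquad
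D(P\|Q)\ge D(\rho\|\sigma).
\]
The inequality is an equality if and only if $\rho$ and $\sigma$ commute. In that case the values of $P/Q$ are the eigenvalues of $\rho\sigma^{-1}$.
\end{lemma}

\begin{proof}
The map $\mathcal K^{-1}\mathcal J$ is self-adjoint and positive definite for the inner product $\langle\cdot,\mathcal K\,\cdot\rangle$. Decompose $I=\sum_xG_x$ into its nonzero components in the eigenspaces of this map, so that $\mathcal JG_x=\ell_x\mathcal KG_x$ with distinct $\ell_x>0$. The $G_x$ are mutually orthogonal for both $\langle\cdot,\mathcal K\,\cdot\rangle$ and $\langle\cdot,\mathcal J\,\cdot\rangle$. Set
\[
P(x):=\langle G_x,\mathcal JG_x\rangle,\qquad
Q(x):=\langle G_x,\mathcal KG_x\rangle=\langle\sigma,G_x\rangle.
\]
These numbers are positive, their sums are $\langle I,\mathcal JI\rangle=1$ and $\langle I,\mathcal KI\rangle=1$, and $P(x)/Q(x)=\ell_x$. Since $\mathcal K^{-1}\rho=\sum_x\ell_xG_x$ and $\mathcal J^{-1}\sigma=\sum_x\ell_x^{-1}G_x$, formulas~\eqref{eq:AB} become
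\begin{equation}\label{eq:moments}
1+A=\sum_x\ell_x^2\,Q(x),\qquad 1+B=\sum_x\ell_x^{-2}P(x).
\end{equation}
This proves the two chi-squared identities.

The unique minimizer of $\mathcal E_t$ solves $(\mathcal J+t\mathcal K)W=\mathcal JI$. The minimizer and the minimum are thus
\[
W_t^\circ=\sum_x\frac{\ell_x}{\ell_x+t}\,G_x,\qquad
\mathcal E_t(W_t^\circ)=\sum_x\frac{t^2P(x)+t\ell_x^2Q(x)}{(\ell_x+t)^2}=\sum_xP(x)\frac{t}{\ell_x+t}.
\]
Because $\int_0^\infty\bigl(\frac1{1+t}-\frac1{\ell+t}\bigr)\dd t=\log\ell$, Lemma~\ref{lem:identity} yields
\begin{equation}\label{eq:gap}
D(P\|Q)-D(\rho\|\sigma)=\int_0^\infty\bigl(\mathcal E_t(W_t)-\mathcal E_t(W_t^\circ)\bigr)\frac{\mathrm dt}{t}\ge0.
\end{equation}

Suppose that~\eqref{eq:gap} vanishes. By continuity and uniqueness of the minimizer, $W_t=W_t^\circ$ for every $t>0$. Comparing the coefficients of $t^{-2}$ at infinity gives $\sigma^{-1}\rho^2\sigma^{-1}=\sum_x\ell_x^2G_x$. Take the inner product with $\sigma$ and use~\eqref{eq:moments} to obtain $\Tr\rho^2\sigma^{-1}=1+A=\Tr(\rho\sigma^{-1/2})^2$. Then
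\[
\bigl\|\rho\sigma^{-1/2}-\sigma^{-1/2}\rho\bigr\|_2^2
=2\Tr\rho^2\sigma^{-1}-2\Tr(\rho\sigma^{-1/2})^2=0,
\]
so the states commute.

Conversely, if they commute, the spectral projection $G$ of $\rho\sigma^{-1}$ for an eigenvalue $\ell$ satisfies $\mathcal JG=\rho G=\ell\sigma G=\ell\mathcal KG$. These projections are therefore the $G_x$, and $D(\rho\|\sigma)=\sum_xP(x)\log\ell_x=D(P\|Q)$.
\end{proof}

The inequality in the third lemma is~\cite[Lemma~1]{Sason}, and the integral formula is from~\cite{NiS}. We give a short proof that also settles the case of equality.

\begin{lemma}\label{lem:classical}
Let $P\ne Q$ be strictly positive probability mass functions on a finite alphabet, with $A=\chi^2(P\|Q)$ and $B=\chi^2(Q\|P)$. Put $\omega_s=(1-s)P+sQ$ and $T(s)=\sum_x(P(x)-Q(x))^2/\omega_s(x)$. Then $T(s)\le\tau(s)$ for $0<s<1$, and
\[
D(P\|Q)=\int_0^1s\,T(s)\dd s\le F(A,B).
\]
Each inequality is an equality if and only if $P/Q$ takes exactly two values.
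\end{lemma}

\begin{proof}
Let $L=P/Q$ and $\varphi=(P-Q)/\omega_s$, and write $T=T(s)$. Under $\omega_s$, the function $\varphi$ has mean zero and variance $T$. Also,
\[
T=\mathbb E_P\varphi-\mathbb E_Q\varphi=\Cov_Q(\varphi,L)=-\Cov_P(\varphi,1/L).
\]
By the Cauchy--Schwarz inequality, $T^2\le A\Var_Q\varphi$ and $T^2\le B\Var_P\varphi$. The law of total variance gives
\[
T=(1-s)\Var_P\varphi+s\Var_Q\varphi+s(1-s)T^2\ge T^2/\tau(s).
\]
Equality means that $\varphi$ is an affine function of $L$ and also of $1/L$. This is automatic when $L$ takes two values. It fails when $L$ takes three or more, since $\varphi=(L-1)/((1-s)L+s)$ is strictly concave in $L$. To finish, integrate the identity $\frac{\mathrm d}{\mathrm ds}D(P\|\omega_s)=\mathbb E_P\varphi=sT(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $A<\infty$, the support of $\rho$ lies in that of $\sigma$. Since $B<\infty$, measuring the support projection of $\rho$ gives the opposite inclusion. We restrict both states to their common support.

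If this space has finite dimension, Lemmata~\ref{lem:model} and~\ref{lem:classical} give
\[
D(\rho\|\sigma)\le D(P\|Q)\le F(A,B),
\]
and their equality conditions give Item~2. For diagonal states all the divergences are classical, so Item~1 follows from~\eqref{eq:bern}.

Suppose that the support has infinite dimension. Let $e_1,e_2,\ldots$ be an orthonormal eigenbasis of $\sigma$, and let $V_n$ project onto the span of $e_1,\ldots,e_n$. Apply the channel
\[
X\longmapsto V_nXV_n+\Tr\bigl((I-V_n)X\bigr)\,|e_{n+1}\rangle\langle e_{n+1}|
\]
to obtain states $\rho_n,\sigma_n$ in dimension $n+1$. They converge to $\rho,\sigma$ in trace norm. A channel followed by a measurement is a measurement, so $\cM(\sigma_n\|\rho_n)\le B$. By the Cauchy--Schwarz inequality,
\[
1+\cS(\rho_n\|\sigma_n)
=\sum_{j,k\le n}\frac{|\rho_{jk}|^2}{\sqrt{q_jq_k}}+\frac{\bigl(\sum_{j>n}\rho_{jj}\bigr)^2}{\sum_{j>n}q_j}
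\le\sum_{j,k\le n}\frac{|\rho_{jk}|^2}{\sqrt{q_jq_k}}+\sum_{j>n}\frac{\rho_{jj}^2}{q_j}\le1+A.
\]
The finite-dimensional case and the monotonicity of $F$ give $D(\rho_n\|\sigma_n)\le F(A,B)$; this is trivial if $\rho_n=\sigma_n$. Relative entropy is jointly lower semicontinuous in trace norm~\cite[Chapter~5]{OP}, so the bound passes to the limit.
\end{proof}

\subsection{Optimality of the two chi-squared divergences}
\label{sec:optimal}

Call a pair of means $(m_1,m_2)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
D(\rho\|\sigma)\le F\bigl(\chi^2_{m_1}(\rho\|\sigma),\,\chi^2_{m_2}(\sigma\|\rho)\bigr)
\end{equation}
for all distinct positive definite states in every finite dimension. Decreasing either mean preserves admissibility.

\begin{proposition}\label{prop:optimal}
For every mean $m$, the following hold.
\begin{enumerate}
\item The pair $(m,m_{\mathrm A})$ is admissible if and only if $m\le m_{\mathrm G}$.
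\item The pair $(m_{\mathrm G},m)$ is admissible if and only if $m\le m_{\mathrm A}$.
\item The pair $(m,m)$ is admissible if and only if $m\le m_{\mathrm L}$.
\end{enumerate}
In each case, if the condition on $m$ fails, then~\eqref{eq:adm} fails for a pair of qubit states.
\end{proposition}

For Item~3, and again in Section~\ref{sec:mixing}, we need a consequence of Lieb's theorem~\cite{Lieb}. That theorem states that $\omega\mapsto\Tr X\omega^vX\omega^{1-v}$ is concave on positive matrices for Hermitian $X$ and $v\in[0,1]$. The map $\mathcal L_\omega X:=\int_0^1\omega^vX\omega^{1-v}\dd v$ multiplies the entries of $X$, in an eigenbasis of $\omega$, by the logarithmic means of the eigenvalues. Its inverse is the derivative of the logarithm at $\omega$.

\begin{lemma}\label{lem:concave}
Let $\rho\ne\sigma$ be positive definite states in finite dimension. Put $\delta=\rho-\sigma$, $\omega_s=(1-s)\rho+s\sigma$ and $T(s)=\langle\delta,\mathcal L_{\omega_s}^{-1}\delta\rangle$. Then $T(0)=\cL(\sigma\|\rho)$, $T(1)=\cL(\rho\|\sigma)$, and
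\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm ds}D(\rho\|\omega_s)=s\,T(s).
\end{equation}
The function $1/T(s)-s(1-s)$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
The endpoint values follow from~\eqref{eq:family}. The derivative in~\eqref{eq:deriv} is $\langle\rho,\mathcal L_{\omega_s}^{-1}\delta\rangle$. It equals $sT(s)$ because $\rho=\omega_s+s\delta$, $\mathcal L_{\omega_s}I=\omega_s$ and $\Tr\delta=0$.

By the Cauchy--Schwarz inequality, $1/T(s)$ is the minimum of $\langle X,\mathcal L_{\omega_s}X\rangle$ subject to $\Tr\delta X=1$. Write $X=Y-cI$, where $\Tr\rho Y=1$, $\Tr\sigma Y=0$ and $c\in\mathbb R$. The objective becomes $\langle Y,\mathcal L_{\omega_s}Y\rangle-2c(1-s)+c^2$. Minimizing over $c$ gives
\[
\frac1{T(s)}-s(1-s)=\min_Y\,\langle Y,\mathcal L_{\omega_s}Y\rangle-(1-s).
\]
The constraints on $Y$ do not involve $s$, and each function under the minimum is concave in $s$ by Lieb's theorem.
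\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
\emph{Sufficiency.} Proposition~\ref{prop:main} covers Items~1 and~2. For Item~3, bound the concave function in Lemma~\ref{lem:concave} below by its chord. This gives $T\le\tau$ with $A=T(1)$ and $B=T(0)$, and integration of~\eqref{eq:deriv} shows that $(m_{\mathrm L},m_{\mathrm L})$ is admissible.

\medskip\noindent
\emph{Necessity in Items~1 and~2.} We use the qubit states of Section~\ref{sec:inf}, chosen so that $\sigma$ is proportional to $\rho^2$ at $u=0$. Fix $p\in(\frac12,1)$ and put
\[
N=p^2+(1-p)^2,\qquad q=\frac{p^2}{N},\qquad
\alpha=2p-1,\qquad\beta=2q-1,\qquad g=\sqrt{q(1-q)}.
\]
Then $2N=1+\alpha^2$, $\alpha=N\beta$, and $q-p=\alpha g=\beta p(1-p)$. By~\eqref{eq:qD} and~\eqref{eq:qchi}, the derivatives at $u=0$ of $D(\rho\|\sigma)$, $\chi^2_{m_1}(\rho\|\sigma)$ and $\chi^2_{m_2}(\sigma\|\rho)$ are
\begin{equation}\label{eq:dq}
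\alpha\log\frac{q}{1-q},\qquad
\frac{2\alpha^2}{g}+\frac{2\alpha^2}{m_1(q,1-q)},\qquad
-2\beta^2+\frac{2\beta^2}{m_2(p,1-p)}.
\end{equation}
Compare these states with the Bernoulli pair with parameters $p-2\alpha u$ and $q$, which has the same three divergences at $u=0$. Since $\log\frac q{1-q}=2\log\frac p{1-p}$, the derivatives for the Bernoulli pair are
\begin{equation}\label{eq:dc}
\alpha\log\frac{q}{1-q},\qquad\frac{4\alpha^2}{g},\qquad
4\alpha\beta-2\alpha^2\beta^2=2\beta^2.
\end{equation}
By Lemma~\ref{lem:classical}, the Bernoulli pair attains~\eqref{eq:F} for every small $u$. Hence the right-hand side of~\eqref{eq:adm} minus its left-hand side vanishes at $u=0$. Subtracting~\eqref{eq:dc} from~\eqref{eq:dq}, we find that its derivative there is
\[
2\alpha^2\,\frac{\partial F}{\partial A}\left(\frac1{m_1(q,1-q)}-\frac1{m_{\mathrm G}(q,1-q)}\right)
+2\beta^2\,\frac{\partial F}{\partial B}\left(\frac1{m_2(p,1-p)}-\frac1{m_{\mathrm A}(p,1-p)}\right).
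\]
If~\eqref{eq:adm} holds for qubits, this expression is nonnegative. Both partial derivatives are positive, and $q$ runs over $(\frac12,1)$ as $p$ does. By symmetry and homogeneity, $m_2=m_{\mathrm A}$ forces $m_1\le m_{\mathrm G}$, and $m_1=m_{\mathrm G}$ forces $m_2\le m_{\mathrm A}$.

\medskip\noindent
\emph{Necessity in Item~3.} Take $p=q\ne\frac12$. Then $D(\rho\|\sigma)=u(2q-1)^2/m_{\mathrm L}(q,1-q)$, and the two chi-squared divergences have the common value $a=2u(2q-1)^2/m(q,1-q)+O(u^2)$. By~\eqref{eq:F}, $F(a,a)\le a/2$. Dividing~\eqref{eq:adm} by $u$ and letting $u\to0^+$ gives $m\le m_{\mathrm L}$.
\end{proof}

\subsection{Small-parameter scaling when both constraints are measured}

For $\varepsilon>0$, let $\Psi(\varepsilon)$ be the supremum of $D(\rho\|\sigma)$ over states of any finite dimension with $\cM(\rho\|\sigma)\le\varepsilon$ and $\cM(\sigma\|\rho)\le\varepsilon$. Since $F(\varepsilon,\varepsilon)\le\varepsilon/2$, the next result shows that no constant multiple of $F$ is an upper bound under these constraints.

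\begin{proposition}\label{prop:measured}
For every $\varepsilon>0$,
\[
\Psi(\varepsilon)\le\frac\varepsilon2\left(1+\log\Bigl(1+\frac2{\sqrt\varepsilon}\Bigr)\right).
\]
As $\varepsilon\to0^+$, we have $\Psi(\varepsilon)\sim\frac\varepsilon4\log\frac1\varepsilon$, and the supremum over qubit states has the same asymptotics.
\end{proposition}

\begin{proof}
Frenkel's formula~\cite{Frenkel}, in the form given by Hirche and Tomamichel~\cite{HT}, states that
\[
D(\rho\|\sigma)=\int_1^\infty\left(\frac{\Tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\Tr(\sigma-\gamma\rho)_+}{\gamma^2}\right)\dd\gamma.
\]
Let $p$ and $q$ be the probabilities, under $\rho$ and $\sigma$, of the projection onto the positive part of $\rho-\gamma\sigma$. The forward constraint gives $(p-q)^2\le\varepsilon q(1-q)$, so for $\gamma>1$,
\[
\Tr(\rho-\gamma\sigma)_+=p-\gamma q\le\sqrt{\varepsilon q(1-q)}-(\gamma-1)q
\le\min\left\{\frac{\sqrt\varepsilon}{2},\frac{\varepsilon}{4(\gamma-1)}\right\}.
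\]
The reverse constraint gives the same estimate for $\Tr(\sigma-\gamma\rho)_+$. Splitting the integral at $1+\sqrt\varepsilon/2$, we obtain
\[
D(\rho\|\sigma)\le\frac\varepsilon2+\frac\varepsilon2\int_{1+\sqrt\varepsilon/2}^\infty\frac{\mathrm d\gamma}{\gamma(\gamma-1)},
\]
which is the stated upper bound.

For the lower bound, fix $c>0$ and take the qubit states with $u=\varepsilon/(4+c)$ and $p=q=u/c$. For small $\varepsilon$, formula~\eqref{eq:qchi} bounds both measured divergences by $u^2/q+4u=\varepsilon$, while~\eqref{eq:qD} gives $D(\rho\|\sigma)\sim\frac{\varepsilon}{4+c}\log\frac1\varepsilon$. Since $c$ is arbitrary, the claim follows.
\end{proof}

\section{Redundancy reduction by mixing in quantum source coding}
\label{sec:mixing}

An encoder that gives prior weight $\lambda$ to the source $\rho$ may design its code for $\lambda\rho+(1-\lambda)\sigma$ rather than for $\sigma$. If the source is indeed $\rho$, the ideal codelength falls by
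\[
\Delta_\lambda(\rho,\sigma):=D(\rho\|\sigma)-D\bigl(\rho\,\|\,\lambda\rho+(1-\lambda)\sigma\bigr).
\]
The classical version of this saving was bounded in~\cite[Section~4]{Sason}. We show that one Bernoulli pair maximizes it for all weights.

\begin{proposition}\label{prop:mixing}
Let $\rho\ne\sigma$ be states in finite dimension such that $A:=\cS(\rho\|\sigma)$ and $B:=\cM(\sigma\|\rho)$ are finite. For every $\lambda\in[0,1]$,
\begin{equation}\label{eq:mix}
\Delta_\lambda(\rho,\sigma)\le\int_{1-\lambda}^1s\,\tau(s)\dd s
=p_*\log\left(1-\lambda+\lambda\frac{p_*}{q_*}\right)
+(1-p_*)\log\left(1-\lambda+\lambda\frac{1-p_*}{1-q_*}\right).
\end{equation}
The Bernoulli pair~\eqref{eq:bern} attains this bound for every $\lambda$.
\end{proposition}

\begin{proof}
Restrict to the common support, and let $T$ be as in Lemma~\ref{lem:concave}. By~\eqref{eq:deriv},
\[
\Delta_\lambda(\rho,\sigma)=\int_{1-\lambda}^1s\,T(s)\dd s.
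\]
For the Bernoulli pair, $T=\tau$ by Lemma~\ref{lem:classical}. This proves the equality in~\eqref{eq:mix} and the attainment.

For general states, $1/T-1/\tau$ is concave by Lemma~\ref{lem:concave}. It is nonnegative at $s=1$, because $T(1)=\cL(\rho\|\sigma)\le A=\tau(1)$. Hence there is $s_0\in[0,1]$ such that $T>\tau$ on $[0,s_0)$ and $T\le\tau$ on $[s_0,1]$. If $1-\lambda\ge s_0$, the inequality in~\eqref{eq:mix} follows directly. Otherwise, Proposition~\ref{prop:main} gives
\[
\int_{1-\lambda}^1s\bigl(\tau(s)-T(s)\bigr)\dd s
\ge\int_0^1s\bigl(\tau(s)-T(s)\bigr)\dd s
=F(A,B)-D(\rho\|\sigma)\ge0.\qedhere
\]
\end{proof}

\begin{remark}
The classical bounds in~\cite{Sason} rest on the pointwise estimate $T\le\tau$. With a measured reverse constraint, that estimate fails near $s=0$ for every noncommuting pair in Proposition~\ref{prop:mixing}. Indeed, $m_{\mathrm L}(x,y)<m_{\mathrm A}(x,y)$ for $x\ne y$, so $T(0)=\cL(\sigma\|\rho)>B=\tau(0)$. It is the identity of Lemma~\ref{lem:identity} that preserves the integrated bounds.
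\end{remark}

\end{document}
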